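# Counting Instead of Monitoring: A Short Proof of the RoBoT Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The RoBoT algorithm of He et al. (2024) combines training-free metrics for *neural architecture search* (NAS) and comes with a bound on the expected rank of its output. The existing analysis passes through kernelized partial monitoring and a regret theorem for information directed sampling. We prove the bound directly by *(a)* counting the good architectures that the greedy phase must reach and *(b)* applying one symmetry argument. The proof uses no external result. It applies to every acquisition function, holds with probability one, removes one of the original conditions, and replaces the logarithmic factor $q_T$ by an explicit constant. Like the original factor, this constant depends on the search space. We show that such a dependence cannot be avoided.

## 1 Introduction

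Training-free metrics score neural architectures at little cost, but their quality varies from task to task. RoBoT (He et al., 2024) therefore spends $T_0$ of its $T$ queries on choosing a linear combination of metrics. It then evaluates the $T-T_0$ architectures that this combination scores highest. Let $\rho^*$ be the best Precision@$T$ of any combination. The main result of He et al., their Theorem 2, states that the true rank of the output $\widetilde A$ satisfies

$$
\mathbb E\big[R_f(\widetilde A)\big]\le\frac{T+1}{(\rho^*-q_TT^{-1/3})(T-T_0)+1}
\qquad\text{whenever }\rho^*-q_TT^{-1/3}>0, \tag{1}
$$

with probability arbitrarily close to one. Here $q_T$ is fixed once $T$ is fixed and grows at most logarithmically in $T$.

The form of (1) suggests that one must analyze how quickly the weights are learned. We show that no such analysis is needed. Section 3 examines the existing argument and raises two questions. Section 4 fixes the setting and explains our approach, which rests on the number $d$ of architectures that some combination ranks first. Section 5 establishes (1) with $q_T=(2d)^{1/3}$ and discusses the limits of the guarantee. The entire proof is Appendix A.1.

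## 2 Related Work

**Guarantees for hybrid NAS.** The algorithm, the conditions and the statement (1) are due to He et al. (2024). Later work on combining metrics refers to this guarantee (Yang et al., 2026), but we know of no other proof of it.

**Partial monitoring.** Chaudhuri & Tewari (2015) and Zhang & Tewari (2023) studied Precision@$k$ when only the top of a list is observed. Kirschner et al. (2020) proved the regret bound for *information directed sampling* (IDS) on which He et al. rely. Its proof uses least-squares confidence sets, information ratios and martingale concentration. We use none of these.

**Order statistics.** A uniformly random $m$-subset of $\{1,\dots,T\}$ has expected minimum $(T+1)/(m+1)$. He et al. derive this classical fact from binomial identities. We adapt the standard symmetry argument, familiar from the first-ace problem (see Mosteller, 1965). Our contribution is the count that reduces (1) to this argument.

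## 3 Observations and Motivations

The existing analysis encodes the choice of weights as a partial monitoring game, verifies global observability, and invokes the regret bound for IDS. Three further steps convert regret into rank, and each needs a justification that is not supplied:

1. The precision of the selected weight is identified with the average precision over all rounds, although the weight is selected by a different criterion.
2. The precision of a list of length $T$ is applied to its first $T-T_0$ entries.
3. An expected count is substituted into $m\mapsto(T+1)/(m+1)$. This function is convex, so Jensen's inequality gives a lower bound where an upper bound is needed.

A count that is valid in every run would make all of this unnecessary. This leads to **RQ1**: *How many good architectures must the greedy phase reach, whichever weight is selected?*

Moreover, the information gain in the regret bound is logarithmic in $T$ for a fixed dimension, and that dimension is absorbed into $q_T$. This leads to **RQ2**: *How must $q_T$ depend on the search space?*

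## 4 Our Methodology

Consider $N$ architectures, fixed metrics $\mathcal M_1,\dots,\mathcal M_M$, a nonempty set $W\subseteq\mathbb R^M$ of weights, and a budget $1\le T\le N$. The objective $f$ takes distinct values. We write $R_f(A)$ for the rank of $A$ under $f$, with rank 1 for the largest value. The architectures in $S=\{A:R_f(A)\le T\}$ are called *relevant*.

For $w\in W$, let $L_k(w)$ be the set of the top $k$ architectures under $\sum_i w_i\mathcal M_i$, with ties broken by a fixed rule, and let $A(w)$ be the top one. The best Precision@$T$ is

$$
\rho^*=\max_{w\in W}\frac{|S\cap L_T(w)|}{T}.
$$

### 4.1 Exploration and Exploitation

In the *exploration* phase, RoBoT chooses $w_1,\dots,w_T$ in turn and observes $f(A(w_t))$. Its acquisition function may be any rule based on earlier observations and a random seed independent of $f$. Let $H$ be the history of this phase, including the seed. Put $Q=\{A(w_1),\dots,A(w_T)\}$ and $T_0=|Q|$, and let $\widetilde w$ be a queried weight with the best observation.

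In the *exploitation* phase, RoBoT evaluates $L_{T-T_0}(\widetilde w)$. It returns the best architecture $\widetilde A$ in $Q\cup L_{T-T_0}(\widetilde w)$.

### 4.2 Conditions

Define

$$
O=\{A(w):w\in W\},\qquad d=|O|.
$$

Neither depends on $T$ or on $f$. We use two of the conditions of He et al.

**Expressiveness.** For all $w,w'\in W$, we have $L_T(w)\,\triangle\,L_T(w')\subseteq O$.

**Uniformity.** The set $S$, the values of $f$ outside $S$, and the set of the $T$ largest values are fixed. These $T$ values are assigned to $S$ by a uniformly random bijection.

The first is the condition of their Appendix A.3. The second formalizes the remark in their Appendix A.2 that all permutations are equally likely. We need this only within $S$, and fixing $S$ makes $\rho^*$ a constant. Their Theorem 1 displays only the marginal probabilities, but its proof uses the joint distribution, and the marginals alone do not suffice (Appendix A.3).

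Their remaining condition, *Predictable Ranking through Performance*, asks that $f(A)$ reveal up to noise whether $A$ is relevant. We do not need it.

### 4.3 Counting the Relevant Architectures

Expressiveness says that all the lists $L_T(w)$ agree outside $O$, and exploration never leaves $O$. Discarding $O$ from an optimal list thus loses at most $d$ relevant architectures. The rest are unqueried and belong to every list. Shortening the selected list loses at most $T_0\le d$ more. This answers **RQ1**: the greedy phase reaches at least $\rho^*T-2d$ relevant architectures that exploration has not seen.

## 5 Discussion and Theoretical Analyses

### 5.1 Expected Rank of RoBoT

**Theorem 1.** *Assume Expressiveness and Uniformity, and let the acquisition function be arbitrary. If $\rho^*T>2d$, then with probability one*

$$
\mathbb E\big[R_f(\widetilde A)\mid H\big]\le\frac{T+1}{\rho^*T-2d+1}. \tag{2}
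$$

*Consequently, for every $q_T\ge(2\min\{d,T\})^{1/3}$, statement (1) holds with probability one, whether or not its expectation is conditioned on $H$. In particular, one may take $q_T=(2d)^{1/3}$, which does not depend on $T$.*

The proof is in Appendix A.1. Choosing IDS as the acquisition function gives Theorem 2 of He et al. Theorem 1 also covers the upper confidence bound rule used in their implementation.

### 5.2 Discussion and Analysis of the Bound

**Size of $q_T$.** Our constant introduces no new dependence on the search space. He et al. take $q_T=C\alpha\beta_T\gamma_T^{1/3}$. Here $C$ is universal, the alignment constant $\alpha$ is treated as a positive constant (see Appendix A.3), $\beta_T\ge1$, and $\gamma_T$ bounds the information gain.

In dimension $D$, the logarithmic bound on the information gain is $D\log(1+T/D)$ (Kirschner et al., 2020, Section 2.1). The observation vectors of He et al. are multiples of the coordinate vectors indexed by $O$, so $D\ge d$. Since the bound increases with $D$,

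$$
D\log(1+T/D)\ge\min\{d,T\}\log2 .
$$

Their $q_T$ is therefore at least a constant multiple of the value required by Theorem 1, even before the factor $\beta_T$ is counted.

**Influence of $d$.** One might hope for a $q_T$ that is polylogarithmic in both $T$ and $N$, with constants depending only on the number of metrics. The following result, proved in Appendix A.2, rules this out.

**Proposition 1.** *For every $T\ge3$ and every acquisition function, there is an instance with two metrics, $N=d=9T^2$ and $\rho^*=1$ that satisfies all three conditions of Section 4.2 and has $\mathbb P[R_f(\widetilde A)>4T]\ge1/2$.*

On this instance, the expected rank conditioned on any event of probability at least $7/8$ is at least $\frac38\cdot4T>T+1$. If $q_T<T^{1/3}$, however, (1) applies and its right side is at most $T+1$. Hence (1) requires $q_T\ge T^{1/3}=(d/9)^{1/6}$. This answers **RQ2**: in the worst case, $q_T$ must grow polynomially in $d$.

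**Influence of $W$.** The bound is informative when few architectures can be ranked first. Suppose instead that $T\le N/2$ and that $W$ contains a pair $\pm w$ whose scores have no ties. Then $L_T(w)$ and $L_T(-w)$ are disjoint, so Expressiveness forces $d\ge2T$. Theorem 1 is then vacuous, and the original $q_T$ is likewise at least of order $T^{1/3}$. Ties aside, the benchmark experiments of He et al., which use $W=[-1,1]^M$, lie in this regime. Their good results call for a different explanation.

## 6 Conclusion

The expected-rank guarantee of RoBoT follows from *(a)* a count of the relevant architectures shared by all lists and *(b)* the symmetry of the architectures that exploration has not queried. The guarantee thus comes from Expressiveness and Uniformity, regardless of how well the weights are optimized. By Proposition 1, a comparable guarantee for $d\ge9T^2$ would need further assumptions linking the metrics to the objective.

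## Reproducibility Statement

Section 4 contains every assumption, and Appendix A contains every proof. No claim depends on a computation.

## Appendix A Proofs

### A.1 Proof of Theorem 1

**Counting.** Let $w^*$ attain $\rho^*$. At least $\rho^*T-d$ members of $S\cap L_T(w^*)$ lie outside $O$. Each belongs to $L_T(\widetilde w)$ by Expressiveness, and none belongs to $Q$ because $Q\subseteq O$. Passing to $L_{T-T_0}(\widetilde w)$ removes $T_0=|Q|\le d$ entries. Hence

$$
G=\big(S\cap L_{T-T_0}(\widetilde w)\big)\setminus Q
\qquad\text{has size}\qquad m\ge\rho^*T-2d>0 .
$$

**Symmetry.** Condition on $H$, which determines $Q$ and $G$. Permuting the values of $f$ on $S\setminus Q$ changes no observation made during exploration, so it leaves $H$ unchanged. By Uniformity, $S\setminus Q$ is therefore still in uniformly random order.

An architecture that beats $\widetilde A$ beats every member of $Q\cup G$. Since $G$ is a nonempty subset of $S$, such an architecture lies in $S\setminus(Q\cup G)$. This set has at most $T-m$ members, and each of them beats all of $G$ with probability $1/(m+1)$. Thus

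$$
\mathbb E\big[R_f(\widetilde A)\mid H\big]\le1+\frac{T-m}{m+1}=\frac{T+1}{m+1},
$$

which gives (2). The right side of (2) is not random, so it also bounds $\mathbb E[R_f(\widetilde A)]$.

**From (2) to (1).** Put $\varepsilon=q_TT^{-1/3}$ and suppose that $\varepsilon<\rho^*$. As $\rho^*\le1$, we have $2\min\{d,T\}/T\le\varepsilon^3\le\varepsilon<1$. The minimum must therefore be $d$, and $2d\le\varepsilon T$. So

$$
\rho^*T-2d\ge(\rho^*-\varepsilon)T>(\rho^*-\varepsilon)(T-T_0)\ge0 .
$$

Hence (2) applies and implies (1). ∎

### A.2 Proof of Proposition 1

We use the usual averaging argument over a hidden random target (Yao, 1977). Place $N=9T^2$ architectures at the vertices of a regular polygon centered at the origin. Let the two metrics be the coordinates, and let $W=[-1,1]^2$. Every vertex is ranked first by some weight, so $d=N$ and Expressiveness holds. Every arc of $T$ consecutive vertices equals $L_T(w)$ for a weight $w$ pointing at its midpoint.

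Choose $S$ uniformly among these $N$ arcs, so that $\rho^*=1$. Assign the ranks $1,\dots,T$ inside $S$ and the other ranks outside $S$, uniformly and independently, and set $f=-R_f$. The value $f(A)$ reveals exactly whether $A$ is relevant.

Fix the seed. The algorithm evaluates at most $T$ distinct architectures. Condition on the results for the first $j<T$ of them, and suppose that all had rank above $4T$. These results are equally likely under every arc that avoids the $j$ vertices, so $S$ is uniform among such arcs. There are at least $N-jT\ge8T^2$ of them, and at most $T$ contain the next vertex.

If the next vertex is outside $S$, its rank is uniform among $N-T-j\ge8T^2$ unused ranks, of which $3T$ are at most $4T$. Altogether, it has rank at most $4T$ with probability at most

$$
\frac{T}{8T^2}+\frac{3T}{8T^2}=\frac1{2T}.
$$

Summing over $j$ and averaging over the seed gives $\mathbb P[R_f(\widetilde A)\le4T]\le1/2$. The same inequality must hold for some fixed choice of $S$ and of the ranks outside $S$. That instance satisfies Uniformity. ∎

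### A.3 Remarks on the Conditions

In both examples below, $N\ge2T$ and $W$ consists of a single weight $w$. Thus $d=T_0=1$ and Expressiveness holds.

**Remark (uniform marginals do not suffice).** Let $T$ be even, let $S=\{s_1,\dots,s_T\}$, and let $S\cap L_T(w)=\{s_1,\dots,s_{T/2}\}$. Rank $s_1,\dots,s_T$ by a uniformly random cyclic shift of $1,\dots,T$, so that each rank is marginally uniform. If $s_1$ has rank $u\le T/2$, the output has rank at least $u$. Hence

$$
\mathbb E[R_f(\widetilde A)]\ge\frac1T\sum_{u=1}^{T/2}u>\frac T8 .
$$

For logarithmic $q_T$, the right side of (1) tends to 2, so (1) fails for large $T$.

**Remark ($\alpha$ must be read as a positive upper bound).** With a single weight, the exact alignment constant of Kirschner et al. is zero, which would give $q_T=0$. Let $T\ge3$, and take a uniformly random ranking conditioned on $\rho^*=2/T$. The algorithm evaluates both relevant members of $L_T(w)$ unless one of them is in position $T$, which happens with probability $2/T$. By the formula for the expected minimum,

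$$
\mathbb E[R_f(\widetilde A)]=\Big(1-\frac2T\Big)\frac{T+1}3+\frac2T\cdot\frac{T+1}2=\frac{(T+1)^2}{3T}>\frac{T(T+1)}{3T-2}.
$$

The last expression is the right side of (1) with $q_T=0$, so that value is not admissible.
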